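# Information-Based Learning: Exponential in the Worst Case, Polynomial for Every DAG with Smooth Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Greiner, Kelly, Bell and Liu (2002) claimed that a Bayesian-network structure, however dense, can be learned with polynomially many calls to a mutual-information oracle. Chickering and Meek (2003) showed that the assumption behind this claim is untenable, and asked whether a realistic one could take its place. We answer this question. Under faithfulness alone, learning a network on $n$ variables takes $\Theta(2^n)$ calls. Exponentially many calls remain necessary, even for binary variables, under *any* assumption that holds for almost all parameter values. The situation changes once a small positive probability of failure is allowed. Suppose that the rows of the conditional probability tables are drawn independently, from unknown densities under which every entry has density at most $\phi$. We give an algorithm that, for *every* directed acyclic graph (DAG), finds the equivalence class with probability $1-\epsilon$ using $O(n^c/\epsilon)$ calls, where the constants depend only on $\phi$. No bound on degrees or clique sizes is needed. In the same setting, an independence oracle must be called $\Omega(2^n)$ times.

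## 1 Introduction

An independence test reports whether two variables are dependent. Mutual information also reports how strongly. Cheng, Greiner, Kelly, Bell and Liu (2002) argued that this difference is enough to overcome the exponential cost of structure learning, provided that information grows with the set of active paths. Chickering and Meek (2003), whom we abbreviate CM, proved that this assumption of *monotone DAG faithfulness* (MDF) contradicts faithfulness on all but a very restricted class of graphs. They left open whether some realistic connection between the graph and the information values yields an efficient algorithm.

Later guarantees for general faithful distributions are exponential in some parameter of the graph. Chickering and Meek (2015) obtain such bounds for greedy equivalence search. Mokhtarian, Akbari, Ghassami and Kiyavash (2021) use $O(n^2+nd^22^d)$ independence tests, where $d$ is the maximum number of parents. Franquesa Monés, Zhang and Uhler (2026) use $n^{O(w)}$ tests, where $w$ is the size of the largest undirected clique in the essential graph, and they show that $2^{\Omega(w)}$ tests are necessary. Lower bounds of this kind do not apply to an information oracle. The NP-hardness theorem of Chickering, Heckerman and Meek (2004) does allow a constrained information oracle, but its construction uses hidden variables.

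We prove that the numerical values of information give an exponential advantage, and we show where that advantage ends. It cannot be had for all faithful distributions, or even for almost all of them. It can be had, on every DAG, for all but an arbitrarily small fraction of the parameter values. It persists when an adversary chooses both the DAG and the parameters, as long as the parameters are then perturbed by a fixed amount of noise.

The positive result rests on a replacement for MDF that we call *saturation*. Roughly, a variable is hard to predict from its parents alone, but becomes easy to predict once we also see a constant number of its children and their parents.

Section 2 gives definitions, and Section 3 presents the lower bounds. Section 4 introduces saturation, describes the algorithm and proves the main result. Section 5 discusses what remains open. Three longer proofs are in the appendix.

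## 2 Background

Throughout, $\mathbf V$ is a set of $n$ variables, each with finitely many states and at least two. There are no hidden variables. Bold letters denote sets of variables, and we drop the braces around singletons. We write $\log$ for the base-two logarithm.

### 2.1 Equivalence and Faithfulness

For a DAG $\mathcal G$, let $\mathbf{Pa}(X)$ be the set of parents of $X$, and let $\mathbf{Fa}(X)=\mathbf{Pa}(X)\cup X$ be its *family*. By acyclicity, distinct variables have distinct families. The *blanket* of $X$ is the union of its family and the families of its children; note that it contains $X$. A *sink* is a variable with no children. An edge $X\to Y$ is *covered* if $\mathbf{Pa}(Y)=\mathbf{Fa}(X)$. We write $\mathcal G_{\mathbf W}$ for the subgraph induced by $\mathbf W$.

We write $Ind_p(\mathbf X;\mathbf Y|\mathbf Z)$ for conditional independence in a distribution $p$. The distribution is *perfect* with respect to $\mathcal G$ if it is Markov and faithful to $\mathcal G$, so that its independencies are exactly the d-separations of $\mathcal G$. Two DAGs are *equivalent* if they have the same d-separations. To *learn* $\mathcal G$ is to output a DAG equivalent to it.

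**Fact 1 (Verma and Pearl, 1991; Chickering, 1995)** *Two DAGs are equivalent exactly when they have the same adjacencies and v-structures. Reversing a covered edge gives an equivalent DAG.*

**Fact 2 (Pearl, 1988)** *Let $p$ be perfect with respect to $\mathcal G$, and let $\mathbf Q$ be the blanket of $X$. Then $Ind_p(X;\mathbf V\setminus\mathbf Q\,|\,\mathbf Q\setminus X)$. A variable $Y\ne X$ lies outside $\mathbf Q$ if and only if $Ind_p(X;Y|\mathbf V\setminus\{X,Y\})$.*

The parameters of a network consist of one probability vector $\theta_X(\cdot|\mathbf u)$, called a *row*, for each variable $X$ and each configuration $\mathbf u$ of its parents.

**Fact 3 (Meek, 1995)** *For every DAG $\mathcal G$, Lebesgue-almost all parameter values give a distribution that is perfect with respect to $\mathcal G$.*

### 2.2 Information and Oracles

Let $H_p$ denote entropy. An *information oracle* returns the exact value of

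$$Inf_p(\mathbf X;\mathbf Y|\mathbf Z)=H_p(\mathbf X\cup\mathbf Z)+H_p(\mathbf Y\cup\mathbf Z)-H_p(\mathbf X\cup\mathbf Y\cup\mathbf Z)-H_p(\mathbf Z). \tag{1}$$

An *independence oracle* reports only whether this value is zero, which for disjoint sets is equivalent to $Ind_p(\mathbf X;\mathbf Y|\mathbf Z)$.

We allow the sets in (1) to overlap, so an information oracle also returns conditional entropies. This makes the lower bounds stronger. The algorithm needs overlap only to obtain the $n$ marginal entropies, since $H_p(X|\mathbf S)=H_p(X)-Inf_p(X;\mathbf S)$. We often use the fact that enlarging $\mathbf S$ cannot increase $H_p(X|\mathbf S)$ (Cover and Thomas, 1991).

### 2.3 Smooth Priors

**Definition 1 (Smooth Prior)** *Let $\phi\ge1$. A prior on the parameters of $\mathcal G$ is* $\phi$-smooth *if the rows are independent, each row has a density on its simplex, and each entry of each row has marginal density at most $\phi$.*

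Different rows may have different densities, and the learner knows only $\phi$. The uniform prior is $(r-1)$-smooth when variables have at most $r$ states. For binary variables, an adversary may choose any subinterval of $[0,1]$ of length $\sigma$ for each parameter; drawing the parameters uniformly from those intervals gives a $(1/\sigma)$-smooth prior. This is the bounded-density form (Beier and Vöcking, 2006) of smoothed analysis (Spielman and Teng, 2004).

## 3 Why Information-Based Learning Is Hard

We begin with the graphs that CM use to illustrate the cost of independence-based learning. We then show that the same graphs defeat an information oracle.

### 3.1 A Single Missing Edge

Fix two variables $A$ and $B$, and let $\mathbf U=\mathbf V\setminus\{A,B\}$. For $\mathbf X\subseteq\mathbf U$, put $\mathbf Y=\mathbf U\setminus\mathbf X$ and order the variables as $\mathbf X,A,B,\mathbf Y$. Let $\mathcal G^{\mathbf X}$ contain every forward edge except $A\to B$. The only d-separation in this graph is that of $A$ and $B$ given $\mathbf X$.

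For perfect distributions, just one independence query distinguishes $\mathcal G^{\mathbf X}$ from a complete DAG. An independence-based algorithm that succeeds with probability $2/3$ therefore needs $\Omega(2^n)$ calls. By Fact 3, this is true under every smooth prior.

An information oracle could give away $\mathbf X$ through its nonzero answers. To prevent this, we need distributions whose entropies agree exactly on most sets.

**Lemma 1** *Let $(p_0,p_1)$ be a random pair of distributions. Suppose that, almost surely, $p_0$ is perfect with respect to a complete DAG and $p_1$ is perfect with respect to some $\mathcal G^{\mathbf X}$. Suppose also that for every $\mathbf S\subseteq \mathbf V$,*

$$\Pr\big[H_{p_1}(\mathbf S)\ne H_{p_0}(\mathbf S)\,\big|\,p_0\big]\le\eta.$$

*If a randomized algorithm makes at most $q$ calls on $p_0$, and succeeds with probability at least $2/3$ on each of $p_0$ and $p_1$, then $q\ge1/(12\eta)$.*

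**Proof:** Run the algorithm on both distributions with the same random choices. By (1), the run on $p_0$ involves at most $4q$ entropies, of sets determined by $p_0$ and those choices. The two runs therefore differ with probability at most $4q\eta$. They must differ when both succeed, which happens with probability at least $1/3$. ■

### 3.2 Faithfulness Is Not Enough

The $2^n-1$ joint entropies determine every independence. Up to a constant factor, asking for all of them is optimal. Our construction hides a dependent set in a uniform matroid, a device familiar from matroid oracle bounds (Jensen and Korte, 1982).

**Theorem 1** *Let $n\ge3$. An algorithm that learns every DAG from every perfect distribution with probability at least $2/3$ makes at least $(2^{n-2}-1)/12$ calls to the information oracle in the worst case.*

**Proof:** Let $F$ be a finite field with more than $2^n$ elements, and measure entropy in units of $\log|F|$. For each $j=1,\dots,n-1$, draw two uniform vectors from $F^j$, with all draws independent. Each variable consists of one linear form of each vector.

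For $p_0$, choose the $n$ forms on each copy of $F^j$ so that any $j$ of them are linearly independent. Then

$$H_{p_0}(\mathbf S)=2\sum_{j=1}^{n-1}\min(|\mathbf S|,j).$$

Hence $Inf_{p_0}(C;D|\mathbf S)=2$ for all distinct variables $C,D\notin\mathbf S$, and $p_0$ is perfect with respect to a complete DAG.

For $p_1$, choose a uniformly random nonempty $\mathbf X\subseteq\mathbf U$, and change the forms only for $j=|\mathbf X|+1$. On the first copy of $F^j$, give $\mathbf X$ linearly independent forms and give $A$ their sum. Choose each remaining form outside the span of every set of at most $j-1$ earlier forms, which is possible because $|F|>2^n$. Treat the second copy in the same way, with $B$ in place of $A$.

These changes lower the entropies of $\mathbf X\cup A$ and $\mathbf X\cup B$ by one and leave all others unchanged. By (1), $Inf_{p_1}(C;D|\mathbf S)$ is zero if $\{C,D\}=\{A,B\}$ and $\mathbf S=\mathbf X$, and is at least one otherwise. Independence of two sets implies independence of their members, so $p_1$ is perfect with respect to $\mathcal G^{\mathbf X}$. The entropy of any given set changes for at most one $\mathbf X$. Lemma 1 thus applies with $\eta=1/(2^{n-2}-1)$. ■

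### 3.3 No Almost-Sure Assumption Is Enough

The distributions above have large state spaces and very special parameters. One might hope to exclude them by an assumption that, like faithfulness, fails only on a set of measure zero. The next theorem, proved in the appendix, rules out every such assumption.

**Theorem 2** *Consider $n\ge4$ binary variables. Suppose that for every DAG $\mathcal G$ and Lebesgue-almost all of its parameter values, an algorithm makes at most $q$ calls to the information oracle and learns $\mathcal G$ with probability at least $2/3$. Then $q\ge2^{\lfloor n/4\rfloor}/12$.*

CM suggested that a different definition of an active path might repair MDF. Theorem 2 shows that no repair can both hold almost everywhere and give a polynomial algorithm. An assumption that does give one must exclude a set of positive volume. We show next that this volume can be very small.

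## 4 Saturation Makes Learning Polynomial

Section 4.1 explains the idea on an example, and Section 4.2 states the assumption. Sections 4.3 and 4.4 develop the algorithm.

### 4.1 A Simple Example

Consider $\mathcal G^{\mathbf X}$ with binary variables, uniformly random parameters and a large set $\mathbf X$. Write $\mathbf Y=(Y_1,\dots,Y_m)$ in order, with $m\ge4$.

The entropy of $Y_i$ given its parents is an average over many independent rows, so it is close to its mean of about $0.72$ bits. A variable in $\mathbf X\cup\{A,B\}$ behaves differently, because each of $Y_1,\dots,Y_4$ is a noisy observation of it. The calculation in the appendix shows that its entropy given the rest of $\mathbf{Fa}(Y_4)$ is at most about $0.70$ bits.

Suppose we guess $Y_1,\dots,Y_4$. Starting from $\mathbf V$, we repeatedly delete any other variable whose entropy, given the remaining variables, exceeds $0.71$. No member of $\mathbf X\cup\{A,B\}$ is ever deleted, while the last remaining $Y_i$ with $i>4$ can always be deleted. The process stops at $\mathbf{Fa}(Y_4)$. Removing the guessed variables leaves $\mathbf X\cup\{A,B\}$, where the missing edge is easy to detect. We have guessed four variables in place of a whole subset of $\mathbf U$.

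### 4.2 The Saturation Assumption

**Definition 2 (Saturation)** *Let $k\ge1$ and $s\ge0$ be integers, and let $\tau>0$. A distribution $p$ is* $(k,s,\tau)$-saturated *with respect to $\mathcal G$ if the following hold.*

1. *If $|\mathbf{Pa}(Z)|\ge s$, then $H_p(Z|\mathbf{Pa}(Z))>\tau$.*
2. *If $Z_k\to\cdots\to Z_1$ is a path of covered edges and $|\mathbf{Pa}(Z_k)|\ge s$, then $H_p(X|\mathbf{Fa}(Z_1)\setminus X)\le\tau$ for every $X\in\mathbf{Pa}(Z_k)$.*

In condition 2, each edge $X\to Z_i$ is an active path. The condition says that $k$ such paths bring the information about $X$ to within $\tau$ of its maximum. In contrast to MDF, it places no requirement on the effect of opening any single path.

Prediction error has been used before to order variables. Ghoshal and Honorio (2017) identify sinks in Gaussian networks with equal noise variances. Gao and Aragam (2021) use an entropy condition that, for a single edge $A\to B$, requires $H_p(A)<H_p(B)$. These conditions single out one DAG in the equivalence class, and they fail with probability one under suitable priors. Saturation pins down the order only approximately, and it holds with high probability under every smooth prior.

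**Theorem 3** *For each $\phi\ge1$ there is a constant $C$ with the following property. Let $0<\epsilon<1$, and take*

$$k=\lceil12\phi^2\ln(32\phi^2)\rceil,\qquad \tau=\frac1{4\phi},\qquad s=\lceil\log(Cn/\epsilon)\rceil .$$

*For every DAG and every $\phi$-smooth prior on its parameters, $p$ is $(k,s,\tau)$-saturated with probability at least $1-\epsilon$. For binary variables with the uniform prior, one may take $k=4$ and $\tau=0.71$.*

The proof is in the appendix. The important feature is that $k$ does not depend on $n$, on $\epsilon$, or on the graph.

### 4.3 Finding Towers

**Definition 3 (Tower)** *Given a DAG and a set $\mathbf Q$, put $\mathbf Q_0=\mathbf Q$. As long as $\mathbf Q_{i-1}$ is the family of some variable $Z_i$, put $\mathbf Q_i=\mathbf{Pa}(Z_i)$. The resulting sequence $Z_1,\dots,Z_t$, possibly empty, is the* tower *of $\mathbf Q$. The final set $\mathbf Q_t$ is the* base *of $\mathbf Q$.*

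Thus $\mathbf Q_i=\mathbf Q\setminus\{Z_1,\dots,Z_i\}$, and each edge $Z_{i+1}\to Z_i$ is covered. In the example, the tower of $\mathbf V$ is $Y_m,\dots,Y_1$ and the base is $\mathbf X\cup\{A,B\}$.

The following procedure produces a short list that contains every $\mathbf Q_i$. Like the algorithm of Cheng et al., it shrinks a set greedily, but it uses a different deletion rule.

**Procedure Peel($\mathbf Q$)**

1. For each $\mathbf E\subseteq\mathbf Q$ with $|\mathbf E|\le k$:
   - Set $\mathbf S=\mathbf Q$.
   - While some $X\in\mathbf S\setminus\mathbf E$ has $H_p(X|\mathbf S\setminus X)>\tau$, delete one such $X$ from $\mathbf S$.
   - Add $\mathbf Q\setminus\mathbf E$ and $\mathbf S\setminus\mathbf E$ to the list.
2. For each listed set with at most $s$ members, add all its subsets. Return the list.

The procedure makes $O(n^{k+2})$ calls and returns $O(2^sn^k)$ sets.

**Lemma 2** *If $p$ is $(k,s,\tau)$-saturated with respect to $\mathcal G$, then Peel($\mathbf Q$) contains all the sets $\mathbf Q_0,\dots,\mathbf Q_t$ defined by $\mathcal G$.*

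**Proof:** If $i\le k$, then $\mathbf Q_i=\mathbf Q\setminus\mathbf E$ for $\mathbf E=\{Z_1,\dots,Z_i\}$.

Next suppose that $i>k$ and $|\mathbf Q_i|\ge s$. Take $\mathbf E=\{Z_{i-k+1},\dots,Z_i\}$, so that $\mathbf Q_{i-k}=\mathbf Q_i\cup\mathbf E$. While $\mathbf S\supseteq\mathbf Q_{i-k}$, condition 2 gives

$$H_p(X|\mathbf S\setminus X)\le H_p(X|\mathbf Q_{i-k}\setminus X)\le\tau\qquad\text{for all }X\in\mathbf Q_i .$$

Hence no member of $\mathbf Q_{i-k}$ is ever deleted. If $\mathbf S\ne\mathbf Q_{i-k}$, let $j\le i-k$ be the least index with $Z_j\in\mathbf S$. Then $\mathbf S\subseteq\mathbf{Fa}(Z_j)$, and condition 1 gives

$$H_p(Z_j|\mathbf S\setminus Z_j)\ge H_p(Z_j|\mathbf{Pa}(Z_j))>\tau .$$

So the loop ends with $\mathbf S=\mathbf Q_{i-k}$, and $\mathbf S\setminus\mathbf E=\mathbf Q_i$ is listed.

Finally suppose that $|\mathbf Q_i|<s$. The first set in the sequence with at most $s$ members is either $\mathbf Q_0$ or has exactly $s$ members. That set is listed in step 1, so its subset $\mathbf Q_i$ is listed in step 2. ■

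### 4.4 Learning an Arbitrary DAG

We remove variables one at a time on the basis of tests inside their blankets, following the recursive scheme of Mokhtarian et al. (2021). Their tests range over all subsets of a blanket. The next lemma, proved in the appendix, shows that a single subset decides whether a variable can be made a sink.

Call a set $\mathbf S$ *split* if $Ind_p(C;D|\mathbf S\setminus\{C,D\})$ for some distinct $C,D\in\mathbf S$. This can be checked with fewer than $n^2$ calls.

**Lemma 3** *Let $p$ be perfect with respect to a DAG $\mathcal K$. Let $\mathbf Q$ be the blanket of $X$, and let $Z_1,\dots,Z_t$ be the tower of $\mathbf Q$ in $\mathcal K$.*

*(a) If $X$ lies in the base of $\mathbf Q$, then the base is split.*

*(b) If $X=Z_j$, then the children of $X$ are $Z_1,\dots,Z_{j-1}$. Reversing the edges to these children gives an equivalent DAG in which $X$ is a sink with parents $\mathbf Q\setminus X$. No set $\mathbf S$ with $X\in\mathbf S\subseteq\mathbf Q$ is split.*

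One difficulty remains. A variable in case (b) may have children. Removing it averages over rows of their tables, and the marginal distribution need not be saturated. We overcome this by keeping the lists from earlier rounds. Whenever a variable loses a parent, those lists already hold the sets that will later be needed for it.

**Algorithm Learn**

Set $\mathbf W=\mathbf V$ and $\mathcal L=\emptyset$. Repeat the following until $\mathbf W$ is empty.

1. For each $X\in\mathbf W$, let $\mathbf Q^X$ consist of $X$ and all $Y\in\mathbf W\setminus X$ for which $Ind_p(X;Y|\mathbf W\setminus\{X,Y\})$ fails. Let $\mathcal L^X=\text{Peel}(\mathbf Q^X)$.
2. *Reject* $X$ if there is an $\mathbf L\in\mathcal L\cup\mathcal L^X$ such that $X\in\mathbf L\cap\mathbf W\subseteq\mathbf Q^X$ and $\mathbf L\cap\mathbf W$ is split.
3. Choose an $X$ that was not rejected, reporting failure if there is none. Output $\mathbf Q^X\setminus X$ as its parents, delete $X$ from $\mathbf W$, and add the sets of $\mathcal L^X$ to $\mathcal L$.

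**Theorem 4** *Learn makes $O(2^sn^{k+4})$ oracle calls. If $p$ is perfect and $(k,s,\tau)$-saturated with respect to $\mathcal G$, then its output is equivalent to $\mathcal G$.*

**Proof:** In each of the $n$ rounds, step 1 makes $O(n^{k+3})$ calls. The lists hold $O(2^sn^{k+1})$ sets altogether, and step 2 needs to check each of them once. This gives the bound on calls.

For correctness, write $\mathbf{Pa}_{\mathbf W}$ and $\mathbf{Fa}_{\mathbf W}$ for parents and families in $\mathcal G_{\mathbf W}$. Without a subscript, these symbols refer to $\mathcal G$. We prove by induction that at the start of each round, the marginal of $p$ on $\mathbf W$ is perfect with respect to $\mathcal G_{\mathbf W}$, and that there is a set $\mathbf R\subseteq\mathbf W$ with three properties:

- (i) Every member of $\mathbf W$ that has a parent outside $\mathbf W$ belongs to $\mathbf R$.
- (ii) $\mathbf{Pa}(Y)\in\mathcal L$ for every $Y\in\mathbf R$.
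- (iii) If $Y\in\mathbf R$ and $U\to Y$ is covered in $\mathcal G_{\mathbf W}$, then $U\in\mathbf R$.

Initially we take $\mathbf R=\emptyset$.

*The test in step 2 is exact.* Fix $X\in\mathbf W$. By Fact 2, $\mathbf Q^X$ is its blanket in $\mathcal G_{\mathbf W}$. Let $Z_1,\dots,Z_t$ be the tower of $\mathbf Q^X$ in $\mathcal G_{\mathbf W}$. We claim that

$$\mathbf{Pa}(Z_i)\in\mathcal L\cup\mathcal L^X\qquad(1\le i\le t). \tag{2}$$

Let $Z_h$ be the first member of the tower with a parent outside $\mathbf W$, and put $h=t+1$ if there is none. The variables $Z_1,\dots,Z_{h-1}$ have the same families in $\mathcal G$ as in $\mathcal G_{\mathbf W}$. They therefore begin the tower of $\mathbf Q^X$ in $\mathcal G$, and Lemma 2 gives (2) for $i<h$. The variables $Z_h,\dots,Z_t$ lie in $\mathbf R$ by (i) and (iii), so (ii) gives (2) for $i\ge h$.

The base of $\mathbf Q^X$ in $\mathcal G_{\mathbf W}$ is $\mathbf{Pa}(Z_t)\cap\mathbf W$, or $\mathbf Q^X$ itself if $t=0$. In both cases it equals $\mathbf L\cap\mathbf W$ for some $\mathbf L\in\mathcal L\cup\mathcal L^X$. By Lemma 3, $X$ is rejected if and only if it lies in this base. A sink of $\mathcal G_{\mathbf W}$ is the first member of the tower of its own blanket, so step 3 does not fail.

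*The induction hypothesis is preserved.* Now let $X=Z_j$ be the chosen variable, and put $\mathbf W'=\mathbf W\setminus X$. By Lemma 3(b), $\mathcal G_{\mathbf W}$ is equivalent to the DAG obtained from $\mathcal G_{\mathbf W'}$ by adding $X$ as a sink with parents $\mathbf Q^X\setminus X$. Deleting a sink preserves d-separation among the other variables. The marginal on $\mathbf W'$ is thus perfect with respect to $\mathcal G_{\mathbf W'}$.

Let $\mathbf R^+=\mathbf R\cup\{Z_1,\dots,Z_t\}$ and $\mathbf R'=\mathbf R^+\setminus X$. The set $\mathbf R'$ contains the children of $X$, which gives (i) for the next round. Property (ii) follows from (2) and the update of $\mathcal L$.

For (iii), note first that $\mathbf R^+$ has property (iii) in $\mathcal G_{\mathbf W}$, by the definition of a tower. Let $Y\in\mathbf R'$, and suppose that $\mathbf{Pa}_{\mathbf W'}(Y)=\mathbf{Fa}_{\mathbf W'}(U)$. There are three cases.

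- If $X$ is a parent of $U$, then $U$ is one of $Z_1,\dots,Z_{j-1}$.
- If $X$ is a parent of neither $U$ nor $Y$, then $U\to Y$ was already covered in $\mathcal G_{\mathbf W}$.
- If $X$ is a parent of $Y$ but not of $U$, then $Y=Z_i$ for some $i<j$. The variable $U$ lies in $\mathbf Q^X\setminus X$ and is not a child of $X$, so it is a parent of $X$. If $i<j-1$, then $Z_{j-1}\in\mathbf{Pa}_{\mathbf W'}(Y)=\mathbf{Fa}_{\mathbf W'}(U)$, which creates the cycle $U\to X\to Z_{j-1}\to U$. Hence $i=j-1$. It follows that $\mathbf{Fa}_{\mathbf W}(U)=\mathbf{Pa}_{\mathbf W'}(Z_{j-1})=\mathbf{Pa}_{\mathbf W}(X)$, so $U=Z_{j+1}$.

In each case $U\in\mathbf R'$, and the induction is complete.

*The output is correct.* By Fact 1, adding a sink with the same parents to two equivalent DAGs gives equivalent DAGs. Working backward through the rounds, we conclude that the output restricted to each $\mathbf W$ is equivalent to $\mathcal G_{\mathbf W}$. ■

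Our main result follows.

**Theorem 5** *Fix $\phi\ge1$, and let $k=\lceil12\phi^2\ln(32\phi^2)\rceil$. There is a deterministic algorithm that, given $0<\epsilon<1$, makes $O(n^{k+5}/\epsilon)$ calls to the information oracle and runs in time polynomial in $n$ and $1/\epsilon$. For every DAG $\mathcal G$ and every $\phi$-smooth prior on its parameters, it learns $\mathcal G$ with probability at least $1-\epsilon$. For binary variables with the uniform prior, $O(n^9/\epsilon)$ calls suffice.*

**Proof:** Run Learn with the values in Theorem 3, for which $2^s=O(n/\epsilon)$. By Fact 3 and Theorem 3, $p$ is perfect and saturated with probability at least $1-\epsilon$. Theorem 4 then applies. The work outside the oracle consists of comparisons and set operations on lists of polynomial length. ■

## 5 Discussion

Cheng et al. were right that the magnitude of information can remove the exponential search from structure learning, whatever the density of the graph. The useful relation is between the predictability of a variable and its children. Theorems 2 and 5 locate the limit of this advantage. Polynomially many calls suffice for every fixed positive failure probability, but not for failure probability zero.

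The algorithm makes modest use of the numerical values. The proof of Theorem 3 leaves a margin on both sides of $\tau$. Apart from exact independence tests, Learn therefore needs conditional entropies only to within an additive constant depending on $\phi$.

Like those of Cheng et al. and CM, our results count oracle calls. They do not bound the amount of data needed to simulate the oracle, which can be exponential for a dense network.

The exponent in Theorem 5 grows with $\phi$, and even for the uniform prior it exceeds the exponent four claimed under MDF. We do not know whether the exponent can be made independent of $\phi$, or whether the number of calls can be polynomial in $n$ and $\phi$ together.

## Appendix: Proofs

We prove Lemma 3, Theorem 3 and Theorem 2, in that order.

### A.1 The Base Decides Whether a Variable Can Be a Sink

**Proof of Lemma 3:** (a) Let $\mathbf C$ be the base, and let $Z$ be its last member in a topological order of $\mathcal K$. Let $\mathbf A$ consist of $Z$ and all variables before it. Every $Z_i$ is a child of $Z$, so $\mathbf A\cap\mathbf Q=\mathbf C$.

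Suppose first that $\mathbf{Pa}(Z)\subseteq\mathbf C$. The base is not a family, so there is a $Y\in\mathbf C\setminus\mathbf{Fa}(Z)$. Given its parents, $Z$ is independent of its other predecessors. Hence $Ind_p(Z;Y|\mathbf C\setminus\{Y,Z\})$.

Otherwise $Z$ has a parent in $\mathbf A\setminus\mathbf C$, and this parent lies outside $\mathbf Q$. Then $Z$ is neither $X$ nor a child of $X$. The set $\mathbf A$ is closed under taking parents, so its marginal is perfect with respect to $\mathcal K_{\mathbf A}$. In that graph $Z$ is a sink and belongs to no family but its own. The blanket of $X$ in $\mathcal K_{\mathbf A}$ is therefore contained in $\mathbf C\setminus Z$. Fact 2 now gives $Ind_p(X;Z|\mathbf C\setminus\{X,Z\})$. In both cases $\mathbf C$ is split.

(b) The set $\mathbf Q$ consists of $X$, the parents of $X$, and $Z_1,\dots,Z_{j-1}$. The latter variables are children of $X$, and there are no others because all children lie in $\mathbf Q$.

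If $j>1$, the edge $X\to Z_{j-1}$ is covered. After it is reversed, the family of $X$ is $\mathbf Q_{j-2}$. If $j>2$, this makes $X\to Z_{j-2}$ covered. Continuing in this way and applying Fact 1, we reach an equivalent DAG in which $X$ is a sink with family $\mathbf Q$.

Let $X\in\mathbf S\subseteq\mathbf Q$. In the new DAG, two members of $\mathbf S$ are either adjacent or both parents of $X$. They are thus d-connected given the rest of $\mathbf S$, and $\mathbf S$ is not split. ■

### A.2 Smooth Priors Give Saturation

A nonnegative random variable with density at most $\phi$ has mean at least $1/(2\phi)$ and variance at least $1/(12\phi^2)$. Both bounds are attained by the uniform distribution on $[0,1/\phi]$. Since the entries of a row sum to one, the maximum number $r$ of states satisfies $r\le2\phi$.

**Lemma 4** *Let $\theta$ and $\theta'$ be distinct rows of one table under a $\phi$-smooth prior. Then*

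$$E\,H(\theta)\ge\frac1{2\phi},\qquad E\sum_z\sqrt{\theta(z)\theta'(z)}\le\beta:=1-\frac1{12\phi^2}.$$

**Proof:** Fix a state $z_0$, and put $y=\theta(z_0)$ and $y'=\theta'(z_0)$. The entropy of $\theta$ is at least the binary entropy of $y$, which is at least $2\min(y,1-y)$. The minimum has density at most $2\phi$ and hence mean at least $1/(4\phi)$. This gives the first bound.

Let $b=\sum_z\sqrt{\theta(z)\theta'(z)}$. By the Cauchy–Schwarz inequality,

$$2|y-y'|\le\sum_z|\theta(z)-\theta'(z)|\le\sqrt{(2-2b)(2+2b)}.$$

So $b\le1-(y-y')^2/2$. Independence gives $E(y-y')^2\ge1/(6\phi^2)$, and the second bound follows. ■

**Lemma 5** *Let $\nu=\lceil8\phi^2\rceil$, and let $\mathbf S$ be a fixed set of at least $s$ variables. With probability at least $1-2^{-s}$, every configuration $\mathbf u$ of $\mathbf S$ has $p(\mathbf u)\le2^{-s/\nu}$.*

**Proof:** Draw the parameters, and then draw $\nu$ independent cases from $p$. The probability that all the cases agree on $\mathbf S$ is $E\sum_{\mathbf u}p(\mathbf u)^\nu$.

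Reveal the tables and the cases one variable at a time, in topological order. When we reach $X$, its parent configurations $\mathbf u_1,\dots,\mathbf u_\nu$ are known, and its table is independent of everything revealed. By the inequality of arithmetic and geometric means, the conditional probability that the cases agree on $X$ is

$$E\sum_x\prod_{j=1}^{\nu}\theta_X(x|\mathbf u_j)\le\frac1\nu\sum_{j=1}^{\nu}\sum_xE\,\theta_X(x|\mathbf u_j)^\nu\le\frac{r\phi}{\nu+1}\le\frac14 .$$

Hence $E\sum_{\mathbf u}p(\mathbf u)^\nu\le4^{-s}$, and Markov's inequality completes the proof. ■

**Proof of Theorem 3:** Call a parent set with at least $s$ members *spread* if it satisfies the conclusion of Lemma 5. All such parent sets are spread except with probability at most $n2^{-s}$.

*Condition 1.* Fix $Z$ with at least $s$ parents, and condition on all tables other than its own. This fixes the distribution of $\mathbf{Pa}(Z)$. We have

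$$H_p(Z|\mathbf{Pa}(Z))=\sum_{\mathbf u}p(\mathbf u)\,H(\theta_Z(\cdot|\mathbf u)). \tag{3}$$

The row entropies are independent and lie in $[0,\log r]$. By Lemma 4, each has mean at least $2\tau$.

*Condition 2.* Fix a covered path $Z_k\to\cdots\to Z_1$ with $|\mathbf{Pa}(Z_k)|\ge s$, and fix $X\in\mathbf{Pa}(Z_k)$. Put $\mathbf Z=\{Z_1,\dots,Z_k\}$ and $\mathbf P=\mathbf{Pa}(Z_k)\setminus X$. Condition on the tables of all variables outside $\mathbf Z$, which fixes the distribution of $\mathbf{Pa}(Z_k)$. Then

$$H_p(X|\mathbf{Fa}(Z_1)\setminus X)=\sum_{\mathbf u}p(\mathbf u)\,H_p(X|\mathbf Z,\mathbf P=\mathbf u). \tag{4}$$

The entropies on the right lie in $[0,\log r]$. They are independent, because different values of $\mathbf u$ use disjoint sets of rows.

Jensen's inequality gives $H(\pi)\le\log(\sum_x\sqrt{\pi(x)})^2$ for every probability vector $\pi$. Apply this to the conditional distribution of $X$, and use Jensen's inequality again to average over $\mathbf z$:

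$$H_p(X|\mathbf Z,\mathbf P=\mathbf u)\le\log\sum_{\mathbf z}\Big(\sum_x\sqrt{p(x,\mathbf z|\mathbf u)}\Big)^2=\log\Big(1+\sum_{x\ne x'}\sqrt{p(x|\mathbf u)p(x'|\mathbf u)}\;b_{xx'}\Big).$$

Here

$$b_{xx'}=\sum_{\mathbf z}\prod_{i=1}^k\sqrt{\theta_{Z_i}(z_i|z_{i+1},\dots,z_k,x,\mathbf u)\;\theta_{Z_i}(z_i|z_{i+1},\dots,z_k,x',\mathbf u)} .$$

The $k$ tables are independent, so the expectation of each product factors. Summing over $z_1,\dots,z_k$ in turn and applying Lemma 4 gives $E\,b_{xx'}\le\beta^k$. Also, $\sum_{x\ne x'}\sqrt{p(x|\mathbf u)p(x'|\mathbf u)}\le r-1$. By concavity, each entropy on the right of (4) has mean at most

$$\log\big(1+(r-1)\beta^k\big)\le4\phi\,e^{-k/(12\phi^2)}\le\frac1{8\phi}=\frac\tau2 . \tag{5}$$

*Concentration.* If the relevant parent set is spread, the weights in (3) and (4) satisfy $\sum_{\mathbf u}p(\mathbf u)^2\le r2^{-s/\nu}$. Let $\rho=\tau/4$. By the inequality of Hoeffding (1963), the probability that either sum deviates from its mean by more than $\rho$ in a given direction is at most

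$$\exp\Big(-\frac{2\rho^2}{(\log r)^2\sum_{\mathbf u}p(\mathbf u)^2}\Big)\le\exp(-c\,2^{s/\nu}),$$

where $c>0$ depends only on $\phi$.

A variable has at most one incoming covered edge, so a covered path on $k$ variables is determined by $Z_1$. Definition 2 therefore imposes at most $n^2$ inequalities. The total probability of failure is at most

$$n2^{-s}+n^2\exp(-c\,2^{s/\nu}).$$

Put $y=n/\epsilon\ge1$, so that $2^s\ge Cy$. The bound is at most $\epsilon\,\big(1/C+y^2\exp(-c(Cy)^{1/\nu})\big)$. For $C$ sufficiently large, this is at most $\epsilon$ for all $y\ge1$.

For binary variables with the uniform prior, the two means in Lemma 4 are exactly $1/(2\ln2)>0.72$ and $8/9$. With $k=4$, the left side of (5) is $\log(1+(8/9)^4)<0.70$. The same argument then applies with $\tau=0.71$ and $\rho=0.005$. ■

### A.3 The Lower Bound for Almost All Parameters

Let the variables take values $\pm1$. For $\mathbf T\subseteq\mathbf V$, let $\chi_{\mathbf T}$ be the product of the variables in $\mathbf T$, and let $c_{\mathbf T}$ be its mean. The marginal distribution of a set $\mathbf S$ is

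$$2^{-|\mathbf S|}\sum_{\mathbf T\subseteq\mathbf S}c_{\mathbf T}\chi_{\mathbf T},\qquad c_\emptyset=1.$$

Any choice of moments with $|c_{\mathbf T}|\le2^{-n}$ for all nonempty $\mathbf T$ defines a positive distribution. We first show that entropies can be prescribed one set at a time.

**Lemma 6** *There are numbers $0<\delta_0\le\dots\le\delta_n=2^{-n}$ and intervals $J_1,\dots,J_n$ of positive length with the following property. Suppose that $|\mathbf S|=j$ and that $|c_{\mathbf T}|\le\delta_{j-1}$ for all nonempty $\mathbf T\subsetneq\mathbf S$. Then $H(\mathbf S)$, as a function of $c_{\mathbf S}\in[\delta_j/2,\delta_j]$, has negative derivative and takes every value in $J_j$.*

**Proof:** Work downward from $j=n$. When the moments of all nonempty proper subsets vanish, $H(\mathbf S)$ equals $j-1$ plus the binary entropy of $(1+c_{\mathbf S})/2$. This function has negative derivative on $[\delta_j/2,\delta_j]$. Let $J_j$ be the image of the middle third of that interval. By uniform continuity of the entropy and its derivative, both conclusions persist when $\delta_{j-1}$ is small enough. ■

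**Proof of Theorem 2:** Let $\ell=\lfloor n/4\rfloor-1$ and $m=2\ell+1$, so that $m\le(n-2)/2$. Call a set $\mathbf T$ *small* if $|\mathbf T\cap\mathbf U|\le\ell$, and *large* otherwise. Let $\alpha=\delta_0/5$, which is less than $1/4$. Draw the following independently:

- for each nonempty $\mathbf T$, a number $e_{\mathbf T}$ uniform on $[-\alpha^22^{-n},\alpha^22^{-n}]$;
- for each large $\mathbf S$, a target $h_{\mathbf S}$ uniform on $J_{|\mathbf S|}$;
- a uniformly random set $\mathbf X\subseteq\mathbf U$ of size $m$.

*The distribution $p_0$.* Set $c_{\mathbf T}=e_{\mathbf T}$ for all nonempty small sets. Then take the large sets in order of size, and use Lemma 6 to choose each $c_{\mathbf S}$ so that $H(\mathbf S)=h_{\mathbf S}$. This distribution is independent of $\mathbf X$.

*The distribution $p_1$.* Let $\mathbf M=\mathbf X\cup\{A,B\}$. We first construct a marginal on $\mathbf M$ that makes $A$ and $B$ independent given $\mathbf X$ and has the same small moments as $p_0$. Define four functions of the variables in $\mathbf X$, with all sums taken over $\mathbf T\subseteq\mathbf X$:

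$$f=1+\sum_{\mathbf T\ne\emptyset}e_{\mathbf T}\chi_{\mathbf T},\qquad a=\alpha\chi_{\mathbf X}+\sum_{\mathbf T}e_{\mathbf T\cup A}\chi_{\mathbf T},$$

$$b_0=\sum_{|\mathbf T|\le\ell}e_{\mathbf T\cup B}\chi_{\mathbf T},\qquad d=\sum_{|\mathbf T|\le\ell}e_{\mathbf T\cup\{A,B\}}\chi_{\mathbf T}.$$

Each sum is at most $\alpha^2$ in absolute value. The function $\omega=a\chi_{\mathbf X}/f$ therefore takes values in $[\alpha/2,2\alpha]$.

Use the inner product given by the uniform measure on $\{\pm1\}^{\mathbf X}$. Let $\Pi$ be the orthogonal projection onto the span of the $\chi_{\mathbf T}$ with $|\mathbf T|\le\ell$. On this span, the map $g\mapsto\Pi(\omega g)$ is symmetric with eigenvalues at least $\alpha/2$. So there is a unique $g$ in the span such that

$$\Pi(\omega g)=d-\Pi(ab_0/f). \tag{6}$$

The right side has norm at most $2\alpha^2$, so $\|g\|\le4\alpha$. Put $b=b_0+\chi_{\mathbf X}g$, and define the marginal on $\mathbf M$ to be

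$$2^{-m-2}f\,\Big(1+\frac afA\Big)\Big(1+\frac bfB\Big)=2^{-m-2}\Big(f+aA+bB+\frac{ab}fAB\Big). \tag{7}$$

Its moments are the coefficients of $f$, $a$, $b$ and $ab/f$ in the basis $\{\chi_{\mathbf T}\}$. Apart from $c_\emptyset=1$, these are at most $5\alpha=\delta_0$ in absolute value. Thus (7) is a positive distribution, and its product form shows that $A$ and $B$ are independent given $\mathbf X$.

Both $\chi_{\mathbf X}$ and $\chi_{\mathbf X}g$ involve only basis functions with $|\mathbf T|\ge m-\ell=\ell+1$. In addition, (6) says that $\Pi(ab/f)=d$. It follows that $c_{\mathbf T}=e_{\mathbf T}$ for every nonempty small $\mathbf T\subseteq\mathbf M$.

To complete $p_1$, set $c_{\mathbf T}=e_{\mathbf T}$ for the small sets not contained in $\mathbf M$. Then take the large sets $\mathbf S\not\subseteq\mathbf M$ in order of size, and use Lemma 6 to make $H(\mathbf S)=h_{\mathbf S}$. The result is positive and Markov with respect to $\mathcal G^{\mathbf X}$.

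*Both constructions avoid null sets.* Fix $\mathbf X$. The positive distributions that are Markov with respect to $\mathcal G^{\mathbf X}$ are those whose marginal on $\mathbf M$ has the form (7). They are parametrized by the moments of the nonempty sets other than the $\mathbf T$ with $\{A,B\}\subseteq\mathbf T\subseteq\mathbf M$. The maps between these moments and the free table entries are smooth in both directions. It is therefore enough to show that these moments have a joint density. We do so in three stages.

1. The nonconstant coefficients of $f$, the coefficients of $a$ and $b_0$, and the moments of the small sets not contained in $\mathbf M$ are independent uniform variables.
2. Given these, the remaining coefficients of $b$ are those of $\chi_{\mathbf X}g$. Because $m=2\ell+1$, they correspond one-to-one to the coefficients of $g$. By (6), they are an invertible affine image of the independent uniform coefficients of $d$.
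3. Given all earlier moments, each moment chosen by Lemma 6 is the image of a fresh uniform variable $h_{\mathbf S}$ under a diffeomorphism.

Hence the parameters of $p_1$ have a density, given $\mathbf X$. The same holds for $p_0$ as a complete network, by the arguments of stages 1 and 3. Almost surely, then, both distributions are perfect by Fact 3, and both avoid the null sets on which the algorithm has no guarantee.

*Few entropies differ.* The two distributions have the same marginal on every small set. They also have the same entropy $h_{\mathbf S}$ on every large $\mathbf S\not\subseteq\mathbf M$. So the entropies of $\mathbf S$ can differ only if $\mathbf S$ is large and $\mathbf S\cap\mathbf U\subseteq\mathbf X$. Since $\mathbf X$ is independent of $p_0$, this event has conditional probability at most

$$\Big(\frac m{n-2}\Big)^{\ell+1}\le2^{-\lfloor n/4\rfloor}.$$

Lemma 1 now gives $q\ge2^{\lfloor n/4\rfloor}/12$. ■
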